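# Greedy chains and isolated efficient solutions in knapsack problems with binary weights

Claude

*Autonomous unpublished manuscript*

**Keywords:** Knapsack Problem, Binary Weights, Multiple Criteria Optimization, Connectedness, Graph Factors

## Abstract

We consider the unconstrained knapsack problem with one profit criterion and $m$ binary weight criteria, where each item has at least one and at most $d$ non-zero weights. We ask whether every efficient knapsack can be packed one item at a time so that all intermediate knapsacks are efficient. This holds for all instances if and only if $d\le 2$ or $m\le 3$. For $3\le d\le m$ and large $m$, connecting the efficient set requires exchanges of $d^{\Theta(m)}$ items in the worst case. For $d=m$, the required size lies between $m^{(1/4-o(1))m}$ and $m^{(1/2+o(1))m}$.

## 1 Introduction

A local search that moves only between efficient solutions can find all of them only if the efficient set is connected. This property fails for most classical multicriteria combinatorial problems, including knapsack problems (see Ehrgott and Klamroth [5], Gorski *et al.* [6]).

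Binary coefficients provide several exceptions. Gorski, Paquete and Pedrosa [8] proved that the efficient knapsacks for one profit and two binary weight criteria are connected by exchanges of two items. Their greedy algorithm inserts single items or pairs of items, and they report that it fails for three weight criteria. Connectedness also holds for matroids with one general and one binary criterion [7], and for uniform matroids with one general and two binary criteria [12]. On the negative side, Becker *et al.* [2] found committee selection problems with binary criteria whose efficient solutions are not connected by single swaps, and others where they are not nested across committee sizes.

In this article we ask how far the result of [8] extends in terms of the number $m$ of weight criteria and the maximal number $d$ of non-zero weights of an item. We obtain two answers.

First, if $d\le2$ or $m\le3$, every efficient knapsack is reached from the empty one by single insertions through efficient knapsacks. For $d\le 2$ the number of criteria is arbitrary, and even for $m=2$ the statement is stronger than that of [8]. An instance with eight items shows that it fails for all other pairs $(m,d)$. The result does not follow from the connectedness of supported solutions, since unsupported efficient knapsacks occur in both positive cases.

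Second, for $3\le d\le m$ and large $m$, we construct an efficient knapsack at distance $d^{\Omega(m)}$ from all other efficient knapsacks. For $d=m$ the distance is at least $m^{(1/4-o(1))m}$. To our knowledge, no lower bound growing with $m$ was known for binary weights. The classical sensitivity argument of Cook *et al.* [3] shows that these bounds are best possible up to a constant factor in the exponent. We do not determine this constant.

Section 2 fixes the notation and reduces efficiency to optimality under equality constraints. Section 3 treats single insertions, and Section 4 treats larger exchanges. Open questions are collected in Section 5.

## 2 Notation and Pre-Processing

Let $N$ be a set of $n$ items. Each item $s$ has a profit $p(s)$ and a weight $w(s)=(w^1(s),\dots,w^m(s))\in\{0,1\}^m$. A *knapsack* is a subset of $N$, and its profit and weight are obtained by summation. We write $|w|$ for the sum of the entries of a weight vector and $\triangle$ for the symmetric difference.

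**Definition 2.1 (Problem ($m$-MP) [8])** *Given positive integer profits, maximize $p(S)$ and minimize $w^1(S),\dots,w^m(S)$ over all $S\subseteq N$. For $1\le d\le m$, an instance is of* type $(m,d)$ *if $1\le |w(s)|\le d$ for all $s\in N$.*

A knapsack $T$ *dominates* $S$ if $p(T)\ge p(S)$, $w(T)\le w(S)$ componentwise, and the two criteria vectors differ. A knapsack is *efficient* if no knapsack dominates it, and $\mathcal N^E$ denotes the set of efficient knapsacks. Excluding items of weight zero is harmless, since they belong to every efficient knapsack. With this convention, $\emptyset\in\mathcal N^E$.

**Definition 2.2 (Greedy chain)** *A* greedy chain *for $S\in\mathcal N^E$ is a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_{|S|}=S$ of efficient knapsacks with $|S_i|=i$.*

**Definition 2.3 ($k$-exchange neighborhood)** *Let $\operatorname{dist}(S,T)=\max\{|S\setminus T|,|T\setminus S|\}$. Two knapsacks are $k$-exchange neighbors if their distance is at most $k$. We denote by $k(m,d)$ the least $k$ such that $\mathcal N^E$ is connected under this neighborhood for every instance of type $(m,d)$.*

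The result of [8] reads $k(2,2)\le2$. Since identically zero criteria may be added, $k(m,d)$ is non-decreasing in both arguments.

We call a knapsack *optimal* if it has maximal profit among all knapsacks of the same weight. To relate this to efficiency, we add for each $j$ exactly $n$ *slack items*, whose weight is the unit vector $e_j$ and whose profit is $1/(nm+1)$. The enlarged item set is denoted by $N^+$.

**Lemma 2.4**

1. *Every $S\in\mathcal N^E$ is optimal in $N^+$.*
2. *If $T\subseteq N^+$ is optimal in $N^+$ and $w^j(T)\le n$ for all $j$, then $T\cap N\in\mathcal N^E$.*

*Proof.* (1.) Let $T\subseteq N^+$ have weight $w(S)$. If $T\subseteq N$, then $p(T)\le p(S)$. Otherwise $w(T\cap N)\le w(S)$ and the two weights differ, so $p(T\cap N)\le p(S)-1$. The slack items contribute less than $1$.

(2.) Assume that $S'\subseteq N$ dominates $T\cap N$, and complete $S'$ by slack items to the weight $w(T)$. Compared with $T$, neither the profit of the original items nor the number of slack items decreases, and one of them increases. This contradicts the optimality of $T$. $\square$

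## 3 Greedy chains for Problem ($m$-MP)

By Lemma 2.4, we need to find an item of an optimal knapsack whose removal preserves optimality. The lemmas of this section hold for arbitrary real profits, so they apply to $N^+$.

### 3.1 Parity Certificates

For $\lambda\in\mathbb R^m$ let $p_\lambda(s)=p(s)-\lambda\cdot w(s)$. We write $T\equiv S$ if all entries of $w(T)-w(S)$ are even. A vector $\lambda$ is a *certificate* for $S$ if

$$p_\lambda(T)\le p_\lambda(S)\qquad\text{for all } T\equiv S. \tag{1}$$

A knapsack with a certificate is optimal, because $p_\lambda(T)-p_\lambda(S)=p(T)-p(S)$ whenever $w(T)=w(S)$.

**Lemma 3.1** *Let $\lambda$ be a certificate for $S$, and let $s\in S$ satisfy $p_\lambda(s)\le0$. Then $\lambda$ is a certificate for $S\setminus\{s\}$.*

*Proof.* If $T\equiv S\setminus\{s\}$, then $T\triangle\{s\}\equiv S$. Whether or not $s\in T$, we have

$$p_\lambda(T)+p_\lambda(s)\le p_\lambda(T\triangle\{s\})\le p_\lambda(S).\qquad\square$$

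### 3.2 Two Non-zero Weights per Item

Let $d\le2$ and let $W$ be the matrix with columns $w(s)$. For $U\subseteq\{1,\dots,m\}$, let $\delta(U)$ be the set of items with exactly one non-zero weight in $U$.

We use the following theorem of Edmonds and Johnson [4] (see also [10, Chapter 36]). For $c\in\mathbb Z^m$, the convex hull of $\{x\in\{0,1\}^N: Wx=c\}$ is described by $Wx=c$, $0\le x\le1$ and

$$\sum_{s\in\delta(U)\setminus F}x_s+\sum_{s\in F}(1-x_s)\ge1 \tag{2}$$

for all $U$ and all $F\subseteq\delta(U)$ such that $|F|+\sum_{j\in U}c^j$ is odd.

**Lemma 3.2** *If $d\le2$, every optimal knapsack $S$ has a certificate.*

*Proof.* Let $c=w(S)$, and let $Q$ be the convex hull of the incidence vectors of all $T\equiv S$. If such a vector violated (2), then $T\cap\delta(U)=F$. This would give

$$\sum_{j\in U}c^j\equiv\sum_{j\in U}w^j(T)\equiv|F|\pmod 2,$$

which is excluded. Hence (2) holds on $Q$, and the theorem above yields

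$$\max\{p\cdot x: x\in Q,\ Wx=c\}=p(S).$$

By linear programming duality, there is a $\lambda$ with $p\cdot x-\lambda\cdot(Wx-c)\le p(S)$ for all $x\in Q$. This is (1). $\square$

It remains to find a certificate to which Lemma 3.1 applies. The use of a path of minimal length in the next proof is borrowed from Sebő's work on $T$-joins [11].

**Lemma 3.3** *Let $d\le2$, and let $S$ be optimal with $w^j(S)>0$ for all $j$. Then $S$ has a certificate $\lambda$ with $p_\lambda(s)\le0$ for some $s\in S$.*

*Proof.* Assume the contrary. The certificates form a non-empty polyhedron, on which $\lambda\cdot w(S)<p(S)$. Choose a certificate $\lambda$ that maximizes $\lambda\cdot w(S)$.

We regard the items as edges of a multigraph on $\{0,1,\dots,m\}$. An item of weight $e_i+e_j$ joins $i$ and $j$, and an item of weight $e_j$ joins $0$ and $j$. Then $T\equiv S$ if and only if $S\triangle T$ is an edge-disjoint union of cycles, where two parallel edges count as a cycle.

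Give an edge the length $\ell(s)=p_\lambda(s)$ if $s\in S$, and $\ell(s)=-p_\lambda(s)$ otherwise. Then

$$p_\lambda(S)-p_\lambda(T)=\ell(S\triangle T),$$

so no cycle has negative length. By assumption, all edges of $S$ have positive length.

We claim that there is a vertex $v\ne0$ such that no cycle of length zero contains two edges of $S$ incident with $v$. If no edge is negative, a cycle of length zero avoids $S$, and any $v\neq 0$ will do.

Otherwise, let $P$ be a simple path of minimal length and, subject to this, with the fewest edges. Let $v\neq0$ be one of its two ends. Every non-trivial subpath of $P$ starting at $v$ has negative length, since otherwise it could be deleted. Suppose that $C$ is a cycle of length zero whose two edges at $v$ belong to $S$. The first edge of $P$ is negative and hence is not on $C$. We distinguish two cases.

(i) The path $P$ meets $C$ only in $v$. Deleting from $C$ one of its edges at $v$ leaves a path of negative length with end $v$. Appending this path to $P$ contradicts the choice of $P$.

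(ii) There is a first vertex $u\neq v$ of $P$ that lies on $C$. The subpath of $P$ from $v$ to $u$ is negative and shares no edge with $C$. One of the two arcs of $C$ between $v$ and $u$ has length at most zero. Together they form a negative cycle, which is impossible.

This proves the claim. Now let $T\equiv S$ satisfy (1) with equality. Then $S\triangle T$ decomposes into cycles of length zero. Each such cycle through $v$ has two edges at $v$, at most one of which is in $S$. Hence $w^v(T)\ge w^v(S)$.

It follows that $\lambda+\eta e_v$ is still a certificate for sufficiently small $\eta>0$. Since $w^v(S)>0$, this contradicts the choice of $\lambda$. $\square$

### 3.3 Three Weight Criteria

For $m=3$, items of weight $(1,1,1)$ may also occur. Here we obtain the certificate from the linear relaxation. The rounding step is in the spirit of the work of Veselov and Chirkov on bimodular programs [13].

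**Lemma 3.4** *Let $m=3$, and let $S\ne\emptyset$ be optimal. Then $S$ has a certificate $\lambda$ with $p_\lambda(s)\le0$ for some $s\in S$.*

*Proof.* Let $c=w(S)$. Let $x^*$ be an optimal vertex of $\max\{p\cdot x: Wx=c,\ 0\le x\le1\}$, and let $\lambda$ be an optimal multiplier for the equations. Put

$$X=\{s:x^*_s=1\},\qquad F=\{s:0<x^*_s<1\}.$$

By complementary slackness, $p_\lambda$ is non-negative on $X$, zero on $F$ and non-positive elsewhere. Thus, for every knapsack $T$,

$$p_\lambda(T)=p_\lambda(X)-\sum_{s\in X\triangle T}|p_\lambda(s)|. \tag{3}$$

First let $F=\emptyset$. Then $w(X)=c$, so $p_\lambda(S)\ge p_\lambda(X)$ and $S$ maximizes $p_\lambda$ over all knapsacks. Hence $p_\lambda\ge0$ on $S$ and $p_\lambda\le0$ outside $S$. Increase all entries of $\lambda$ at the same rate until $p_\lambda$ vanishes on an item of $S$. The sign conditions are preserved, so we obtain the required certificate.

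Now let $F\ne\emptyset$. The weights of the items in $F$ are linearly independent. Complete them by unit vectors to a non-singular $3\times3$ matrix. Since $\sum_{s\in F}x_s^*w(s)$ is integral, the determinant is not $\pm1$.

Therefore no column of this matrix is a unit vector. Nor is $(1,1,1)$ a column, as subtracting another column from it would produce a unit vector. Hence $F$ consists of three items of weights $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Any two of their values $x^*_s$ have an integral sum, so all three equal $1/2$ and

$$c=w(X)+(1,1,1). \tag{4}$$

Call an item *odd* if $|w(s)|$ is odd. By (4), the set $X\triangle T$ contains an odd item for every $T\equiv S$. Let $o$ be an odd item that minimizes $|p_\lambda(o)|$. Then (3) gives

$$p_\lambda(T)\le p_\lambda(X)-|p_\lambda(o)|\qquad\text{for all }T\equiv S. \tag{5}$$

The vector $c-w(X\triangle\{o\})=(1,1,1)\pm w(o)$ is $(0,0,0)$, $(2,2,2)$, or a permutation of $(0,1,1)$ or $(2,1,1)$. In each case it is the weight of a subset $F'\subseteq F$. The knapsack $(X\triangle\{o\})\cup F'$ has weight $c$ and attains the bound (5). Since $S$ is optimal, $S$ attains it too, and $\lambda$ is a certificate.

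Finally, (4) shows that $S\not\subseteq X$, and every $s\in S\setminus X$ has $p_\lambda(s)\le0$. $\square$

### 3.4 The Characterization

The next example shows that neither of the two cases can be extended.

**Example 3.5** Let $m=4$, and name each item by the dimensions in which it has weight one. Take the six items of

$$S=\{12,\ 13,\ 14,\ 123,\ 124,\ 134\}$$

together with the items $1$ and $234$. Item $1$ has profit $3$, and every other item $s$ has profit $2|w(s)|$. Thus $p(T)=2|w(T)|+1$ if $T$ contains item $1$, and $p(T)=2|w(T)|$ otherwise.

Every knapsack $T$ with $|w(T)|<|w(S)|$ has smaller profit than $S$. Another knapsack of weight $w(S)$ would require a subset of $S$ of weight $(1,0,0,0)$, $(0,1,1,1)$ or $(1,1,1,1)$. All items of $S$ use the first dimension, so this subset would consist of a single item. No such item exists, and hence $S$ is efficient.

For $\{i,j,l\}=\{2,3,4\}$, however,

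- $S\setminus\{1ij\}$ is dominated by $(S\setminus\{1i,1j\})\cup\{1\}$;
- $S\setminus\{1i\}$ is dominated by $(S\setminus\{1ij,1il\})\cup\{1,234\}$.

In both cases the weights agree and the profit increases by one. So $S$ has no greedy chain.

We can now state the main result of this section.

**Theorem 3.6** *For $1\le d\le m$, the following statements are equivalent:*

(A) *In every instance of type $(m,d)$, every efficient knapsack has a greedy chain.*

(B) *$d\le2$ or $m\le3$.*

*In particular, (B) implies $k(m,d)=1$.*

*Proof.* '(A)⇒(B)'. If $m\ge4$ and $d\ge3$, add $m-4$ zero criteria to Example 3.5.

'(B)⇒(A)'. Let $S\neq\emptyset$ be efficient. By Lemma 2.4, it is optimal in $N^+$. Delete all dimensions $j$ with $w^j(S)=0$ and all items that use them. This preserves (B) and does not affect the optimality of any subset of $S$.

Lemma 3.3 or Lemma 3.4, followed by Lemma 3.1, gives an $s\in S$ such that $S\setminus\{s\}$ is optimal in $N^+$. This knapsack is efficient by Lemma 2.4, and (A) follows by induction on $|S|$. $\square$

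**Remark 3.7** The theorem covers knapsacks that solve no weighted sum problem. Take items $12$, $13$ and $23$ of profit $4$, and an item $1$ of profit $1$. The knapsack $\{1,23\}$ is efficient, with weight $(1,1,1)$ and profit $5$. It is unsupported, since the average of $\emptyset$ and $\{12,13,23\}$ has the same weight and profit $6$.

## 4 Exchange neighborhoods for Problem ($m$-MP)

An efficient set without greedy chains might still be connected by small exchanges. We show that for $d\ge3$ the necessary exchange size grows at least exponentially in $m$.

### 4.1 Isolated Efficient Knapsacks

**Definition 4.1 (Amplifier)** *An* amplifier *is a 0/1 matrix without zero columns whose kernel is spanned by a single integer vector $\alpha$ with non-zero entries of greatest common divisor one. Its* gain *is $K=\max_v|\alpha_v|$. One column with an odd entry $\alpha_0$ is designated as the* port*, and the sign of $\alpha$ is chosen so that $\alpha_0>0$.*

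We couple two amplifiers by a congruence modulo $8$.

**Lemma 4.2** *Let $d\ge3$. Assume that there is an amplifier with $r$ rows and gain $K$ that has at most $d$ ones in each column and at most $d-1$ ones in its port. Then there exist a 0/1 matrix $W$ with a distinguished column $z$, linearly independent integer vectors $g^1,g^2,g^3$ in its kernel, and a finite integer box $B$ such that:*

1. *$W$ has at most $2r+43$ rows and between $1$ and $d$ ones in each column.*
2. *$g^1_z=g^2_z=1$, $g^3_z=-1$, and $g^1_vg^2_v<0$ for all $v\ne z$.*
3. *The range of $y_z$ in $B$ is $\{0,1\}$. For $v\neq z$, the range of $y_v$ contains every integer within $K-1$ of one of $0,g^1_v,g^2_v,g^3_v$.*
4. *The only vectors $y\in B$ with $Wy=0$ are $0$, $g^1$ and $g^2$.*

*Proof.* We describe $W$ as a homogeneous system of equations. Start with two amplifier systems on disjoint sets of variables. Their integer solutions are $\sigma\alpha$ and $\tau\alpha$ with $\sigma,\tau\in\mathbb Z$. Since $\alpha_0$ is odd, there are $a\in\{1,3,5,7\}$ and $b\in\{2,6\}$ with

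$$a\alpha_0\equiv5,\qquad b\alpha_0\equiv2\pmod 8.$$

To make $q$ *copies* of a variable $v_0$, we introduce variables $v_1,\dots,v_{2q}$ and the equations $v_{i-1}+v_i=0$ for $i=1,\dots,2q$. The copies are $v_2,v_4,\dots,v_{2q}$. Make $a$ copies of the first port variable, $b$ copies of the second one, and $8$ copies of a new variable $u$. A last equation requires that all these copies and a new variable $z$ sum to zero, that is,

$$a\alpha_0\sigma+b\alpha_0\tau+8u+z=0. \tag{6}$$

There are $2r+2(a+b+8)+1\le2r+43$ equations. Each new variable occurs in at least one and at most three of them, and each port occurs in one additional equation. This proves (1.).

By (6), the integer solutions correspond bijectively to the integer triples $(\sigma,\tau,z)$ with

$$5\sigma+2\tau+z\equiv0\pmod8. \tag{7}$$

Let $g^1,g^2,g^3$ correspond to

$$(1,1,1),\qquad(-1,-2,1),\qquad(1,-2,-1).$$

These triples satisfy (7) and have determinant $8$. By (6), $u$ is negative in $g^1$ and positive in $g^2$. Every variable other than $z$ is a fixed non-zero multiple of $\sigma$, $\tau$ or $u$, which proves (2.).

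Let $B$ be the smallest box satisfying (3.). One variable equals $\pm K\sigma$ and another equals $\pm K\tau$. Hence a solution in $B$ has $-1\le\sigma\le1$ and $-2\le\tau\le1$. For $z=0$, (7) forces $\sigma=0$ and then $\tau=0$. For $z=1$, it forces $(\sigma,\tau)=(1,1)$ or $(-1,-2)$. This proves (4.). $\square$

We now choose profits for which the moves $g^1$ and $g^2$ narrowly fail to improve one knapsack, while every nearby knapsack can be improved.

**Theorem 4.3** *Under the assumptions of Lemma 4.2, there is an instance of type $(2r+43,d)$ with an efficient knapsack $S\neq\emptyset$ such that:*

1. *No other knapsack has the criteria vector of $S$.*
2. *Every knapsack $T\ne S$ with $\operatorname{dist}(S,T)<K$ is dominated.*

*In particular, $k(2r+43,d)\ge K$.*

*Proof.* Since $g^1,g^2,g^3$ are linearly independent, there is a rational vector $\mu$ such that the function

$$f(y)=\sum_{v\ne z}|y_v|+\mu\cdot y$$

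satisfies $f(g^1)=f(g^2)=1$ and $f(g^3)=-1$.

We claim that for every $y\in B\setminus\{0\}$ with $|y_v|<K$ for all $v\ne z$, there is an $i$ with

$$y+g^i\in B\qquad\text{and}\qquad f(y+g^i)<f(y). \tag{8}$$

If $y_z=1$, take $i=3$. The triangle inequality gives $f(y+g^3)\le f(y)+f(g^3)=f(y)-1$.

If $y_z=0$, then $y_v\ne0$ for some $v\ne z$. By Lemma 4.2(2.), there is an $i\in\{1,2\}$ with $y_vg^i_v<0$, so that $|y_v+g^i_v|\le|y_v|+|g^i_v|-2$. Hence

$$f(y+g^i)\le f(y)+f(g^i)-2=f(y)-1.$$

In both cases $y+g^i\in B$ by Lemma 4.2(3.), which proves (8).

Write $f(y)=\sum_vf_v(y_v)$ with convex functions $f_v$, and let $\underline y$ and $\overline y$ be the lower and upper corners of $B$. For every column $W_v$ of $W$ and every integer $i$ with $\underline y_v<i\le\overline y_v$, create an item $(v,i)$ with

$$w(v,i)=W_v,\qquad p(v,i)=M|W_v|-f_v(i)+f_v(i-1).$$

Here $M$ is an integer so large that all profits are positive and $M>\max_Bf-\min_Bf$. Clearing denominators and adding zero criteria gives an instance of type $(2r+43,d)$ with the same dominance relation, so we keep the unscaled profits.

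For a knapsack $T$, define $y(T)\in B$ by letting $y(T)_v-\underline y_v$ be the number of items $(v,i)$ in $T$. Then $w(T)=W(y(T)-\underline y)$. Conversely, for $y\in B$ let $T(y)=\{(v,i):i\le y_v\}$. The profits $p(v,i)$ are non-increasing in $i$, so

$$p(T)\le M|w(T)|+f(\underline y)-f(y(T)), \tag{9}$$

with equality for all knapsacks of the form $T(y)$.

Put $S=T(0)$. It is non-empty because $\underline y_v<0$ for $v\neq z$. Since $p(v,0)=p(v,1)+2$ for $v\ne z$, every knapsack $T\ne S$ with $y(T)=0$ has $p(T)<p(S)$.

(1.) Let $T\ne S$ satisfy $w(T)\le w(S)$. If $w(T)\neq w(S)$, then $p(T)<p(S)$ by (9) and the choice of $M$. Otherwise $y(T)\in\{0,g^1,g^2\}$ by Lemma 4.2(4.). The case $y(T)=0$ was just treated, and in the other two cases (9) gives $p(T)\le p(S)-1$. Hence $S$ is efficient, and no other knapsack has its criteria vector.

(2.) Let $T\ne S$ satisfy $\operatorname{dist}(S,T)<K$, and put $y=y(T)$. Then $|y_v|<K$ for all $v$. If $y=0$, then $S$ dominates $T$. Otherwise choose $i$ as in (8). The knapsack $T(y+g^i)$ has the same weight as $T$ and, by (9), a larger profit.

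Since $\emptyset$ is also efficient, the efficient set is disconnected for every exchange size below $K$. $\square$

### 4.2 Lower Bounds on $k(m,d)$

It remains to supply amplifiers of large gain. Let $\chi(\nu)$ be the largest absolute value of an entry in the inverse of a non-singular 0/1 matrix of order $\nu$. The study of such ill-conditioned matrices goes back to Graham and Sloane [9]. Alon and Vũ [1] proved that

$$\chi(\nu)=\nu^{(1/2+o(1))\nu}. \tag{10}$$

**Theorem 4.4** *Let $3\le d\le m$ and $r=\lfloor(m-43)/2\rfloor$.*

1. *$k(m,d)\ge1.2^{\,m-48}$.*
2. *$k(m,d)\ge\chi(\nu)^{\lfloor r/\nu\rfloor}$ for every integer $\nu$ with $1\le\nu\le\min\{d-2,r\}$.*

*Proof.* (1.) The bound is trivial for $m\le48$. For $m\ge49$, consider the $r$ equations

$$y_0+y_1=0,\qquad y_1+y_2=0,\qquad y_{i-3}+y_{i-1}+y_i=0\quad(3\le i\le r).$$

The kernel is spanned by the vector with entries $\alpha_i=(-1)^ia_i$, where $a_0=a_1=a_2=1$ and $a_i=a_{i-1}+a_{i-3}$. Each variable occurs in at most three equations, and the port $y_0$ occurs in two.

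Since $1.44^3<1.44^2+1$, induction gives $a_r\ge1.44^{\,r-2}\ge1.2^{\,m-48}$. Now apply Theorem 4.3.

(2.) Let $A$ be a non-singular 0/1 matrix of order $\nu$ with $|(A^{-1})_{ij}|=\chi(\nu)$. The system $Ay+te_j=0$ determines $y$ from the scalar $t$, and $|y_i|=\chi(\nu)|t|$. Take $q=\lfloor r/\nu\rfloor$ such systems, and identify the variable $y_i$ of each with the variable $t$ of the next.

The resulting matrix has at most $r$ rows, at most $\nu+1\le d-1$ ones per column, and a one-dimensional kernel. Let $\alpha$ be an integer generator of the kernel whose entries have greatest common divisor one. Its entry at the first variable $t$ is a non-zero integer, so $\max_v|\alpha_v|\ge\chi(\nu)^q$.

Delete the columns where $\alpha$ vanishes, and choose any column with an odd entry as the port. This gives an amplifier to which Theorem 4.3 applies. $\square$

### 4.3 The Order of Growth

For comparison we include an upper bound. Its proof is the standard decomposition argument for the sensitivity of integer programs [3].

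**Lemma 4.5** $k(m,d)\le2^{m+1}(m+1)\,d^{m/2}$.

*Proof.* Let $S\ne\emptyset$ be efficient and let $s\in S$. Among the optimal knapsacks $T\subseteq N^+$ of weight $w(S)-w(s)$, choose one that minimizes $|S\triangle T|$. By Lemma 2.4, $T\cap N$ is efficient, and $|w(T\cap N)|<|w(S)|$. Repeating this step leads to $\emptyset$, so it suffices to bound $|S\triangle T|$.

List the vectors $w(t)$ for $t\in T\setminus S$, the vectors $-w(t)$ for $t\in S\setminus T$, and one additional vector $w(s)$. The list sums to zero.

No proper non-empty sublist sums to zero. Otherwise that sublist or its complement would avoid the additional vector and correspond to a non-empty set $Z\subseteq S\triangle T$. The knapsacks $S\triangle Z$ and $T\triangle Z$ would have the weights of $S$ and $T$ and the same total profit. Both would then be optimal, contradicting the choice of $T$.

Let $A$ have the $q\le2^{m+1}$ distinct vectors of the list as columns, and let $y$ be the vector of their multiplicities. By Cramer's rule and Hadamard's inequality, each extreme ray of $\{x\ge0:Ax=0\}$ has an integer generator with at most $m+1$ non-zero entries, each at most $d^{m/2}$.

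By Carathéodory's theorem, $y$ is a non-negative combination of at most $q$ such generators. No coefficient exceeds one, since the corresponding generator would define a proper sublist with sum zero. Hence the list has at most $q(m+1)d^{m/2}$ members. $\square$

The bounds of this section combine as follows.

**Corollary 4.6** *There are absolute constants $\gamma>0$ and $m_0$ such that*

$$d^{\gamma m}\le k(m,d)\le d^{2m}\qquad\text{for all } m\ge m_0\text{ and }3\le d\le m.$$

*Moreover, as $m\to\infty$,*

$$m^{(1/4-o(1))m}\le k(m,m)\le m^{(1/2+o(1))m}.$$

*Proof.* The upper bounds follow from Lemma 4.5. For the lower bounds, let $r$ be as in Theorem 4.4 and put $\nu=\min\{d-2,r\}$.

If $d$ exceeds a suitable constant $d_0$, then $\nu\ge\sqrt d$, and $\chi(\nu)\ge\nu^{\nu/3}$ by (10). Since $\nu\lfloor r/\nu\rfloor\ge r/2$, Theorem 4.4(2.) gives $k(m,d)\ge d^{r/12}$. For $3\le d\le d_0$ we use Theorem 4.4(1.).

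For $d=m$ we have $\nu=r$, and (10) gives $k(m,m)\ge\chi(r)=m^{(1/4+o(1))m}$. $\square$

## 5 Discussion and conclusions

We have shown that greedy chains exist in all instances exactly when there are at most three weight criteria or at most two non-zero weights per item. In these cases every non-empty efficient knapsack is a one-item extension of another efficient knapsack. This is compatible with the failure of the algorithm in [8] for $m=3$. That algorithm follows a decomposition of the capacity vector fixed in advance, whereas the weights along a greedy chain depend on the profits.

With three non-zero weights per item, exponentially large exchanges can already be necessary. By Theorem 4.3(1.), this also affects the computation of the non-dominated set. A search that starts from the empty knapsack and moves through efficient knapsacks by smaller exchanges misses a non-dominated vector.

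Two questions remain open. The first is the constant in the exponent of $k(m,m)$, which our bounds place between $1/4$ and $1/2$; the factor of two comes from the two amplifiers in Lemma 4.2. The second is the smallest $m$ with $k(m,m)>1$. By Theorems 3.6 and 4.4, it lies between $4$ and $49$.
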